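# Rarity Is Distance: How the Spread Loss Embeds Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

The spread loss $L_{spread}$ adds a class-conditional InfoNCE term to supervised contrastive learning in order to preserve unlabeled subclasses, called strata. Its applications rest on an unproved principle: common strata lie close together, while rare and semantically distinct strata lie far from them. We prove this principle and find the law behind it. For many classes, low temperature and augmentations that mix within strata, we determine the global minimizer of the large-batch loss with unequal stratum frequencies. It is unique up to an orthogonal map, and the strata are affinely independent points. The squared distance between two strata of a class is the sum of a rarity term and a distinctness term. When augmentations never cross strata, it equals $2\tau$ times the surprisal of the rarer stratum, up to a bounded shift. This holds for any number of strata, down to frequencies exponentially small in the number of classes and the inverse temperature. That range is optimal up to a logarithmic factor in the exponent. We also give the exact mixing condition under which strata stay intact, and prove a form of the principle for arbitrary augmentations.

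## 1 Introduction

A label such as "bird" covers many kinds of image. Most birds are perched, some are flying, and a few are diving. These unlabeled kinds are *strata*. Supervised contrastive learning (Khosla et al., 2020) erases them, because its optimum sends each class to one point (Graf et al., 2021).

*The Details Matter* (Anonymous; henceforth DM) introduced $L_{spread}$ to prevent this. Its main conceptual claim is that the embedding records how large each stratum is: common strata sit together, and rare, distinct strata sit far away. DM builds methods for subgroup discovery, label correction and coreset selection on this claim, but supports it only with a thought experiment and empirical evidence. It names two obstacles to a proof. The terms of the loss have incompatible minimizers, and strata appear nowhere in the loss. Later work compared candidate geometries (Chen et al., 2022) or solved a related loss on fully symmetric data (Lee et al., 2025). Neither determines how distance depends on frequency.

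In this paper, we solve for the minimizer. Let $z,w$ be strata of one class, with within-class frequencies $p_z,p_w$, and let $A_{zw}$ measure how readily augmentation turns one into the other. With $K$ classes, we prove

$$\frac{\|f(z)-f(w)\|^2}{2\tau}=\underbrace{\log\frac{a^\circ_z+a^\circ_w}{2}}_{\text{rarity}}+\underbrace{\log\frac1{\theta+A_{zw}}}_{\text{distinctness}}+O\!\left(\frac{\log(1/\theta p_{\min})}{K^2}\right).$$

Here $\theta$ is the effective weight of the supervised term, and the weights $a^\circ_z\asymp1/p_z$ solve an explicit system of equations. The error bound holds for every pair, including the rarest.

In Section 3, we motivate the formula and define the weights. In Section 4, we give three results.

- **The law.** Theorem 1 establishes the formula, with a necessary and sufficient condition for the strata to stay intact.
- **Arbitrary augmentations.** Theorem 2 uses no model of strata. Every rare set that augmentations seldom leave is pushed far from its class, while typical within-class distances stay bounded.
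- **Limits.** Theorem 3 shows that the restrictions on the loss weight, the temperature and the number of classes are each needed.

Section 5 discusses related work. All proofs are in Appendix B.

## 2 Background

We describe the data (Section 2.1) and the loss (Section 2.2).

### 2.1 Data Setup

A finite input space $\mathcal X$ is partitioned into $K\ge2$ equally likely classes $\mathcal X_y$. We write $x\sim x'$ for points of the same class, including $x=x'$. Let $p(x)>0$ be the probability of $x$ *given its class*.

Augmentations preserve the class. Given the class, the pair $(x,x^{aug})$ has a symmetric law $R(x,x')$ with marginals $p$. Theorem 2 assumes nothing more about the data.

**Strata.** For Theorem 1, each class is partitioned into at most $m$ strata. Let $S_y$ be the set of strata in class $y$, let $\mathcal Z=\bigcup_yS_y$, and put $p_z=\sum_{x\in z}p(x)$. The number of strata and their frequencies may differ between classes. For distinct $z,w\in S_y$ we assume

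$$R(x,x')=A_{zw}\,p(x)p(x')\qquad(x\in z,\ x'\in w).$$

We call $A_{zw}\ge0$ the *affinity*, and set $A_{zz}=0$. The probability that an augmentation leaves $z$ is $\phi_z=\sum_{w\in S_y}A_{zw}p_w$. Let $\phi=\max_z\phi_z$.

Inside a stratum, $R$ is arbitrary. We measure its failure to mix by

$$\rho_z=\max\Big\{\sum_{x,x'\in z}R(x,x')g(x)g(x')\ :\ \sum_{x\in z}p(x)g(x)=0,\ \sum_{x\in z}p(x)g(x)^2=1\Big\},$$

with $\rho_z=-\infty$ for a one-point stratum. If the two views are independent given the stratum, as in the latent class model of Arora et al. (2019), then $A=0$ and $\rho_z\le0$.

### 2.2 The Spread Loss

An encoder is any map $f:\mathcal X\to\mathbb S^{d-1}$. Fix a temperature $\tau>0$ and a weight $\alpha\in(0,1)$ on the supervised term. Define

$$\sigma(x,x')=\frac{f(x)^\top f(x')}{\tau},\qquad s(x,x')=\frac1\tau-\sigma(x,x')=\frac{\|f(x)-f(x')\|^2}{2\tau},$$

$$\kappa=K-1,\qquad\beta=\frac\alpha{1-\alpha},\qquad\theta=\frac{\beta K}{\kappa}.$$

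We study the large-batch limit of $L_{spread}$ from Theorem 1 of DM:

$$-\alpha\,\mathbb E\,\sigma(x,x^+)-(1-\alpha)\,\mathbb E\,\sigma(x,x^{aug})+(1-\alpha)\,\mathbb E_x\log\mathbb E_{x^+}e^{\sigma(x,x^+)}+\alpha\,\mathbb E_x\log\mathbb E_{x^-}e^{\sigma(x,x^-)}.$$

Here $x^+$ is an independent sample from the class of $x$, and $x^-$ is a sample from the other classes. This limit equals $(1-\alpha)J(f)/K$, where

$$J(f)=\sum_{x\sim x'}\big[R(x,x')+\beta p(x)p(x')\big]s(x,x')+\sum_xp(x)\big[\log U(x)+\beta\log V(x)\big],\tag{1}$$

$$U(x)=\sum_{x'\sim x}p(x')e^{-s(x,x')},\qquad V(x)=\frac1\kappa\sum_{x'\not\sim x}p(x')e^{-s(x,x')}.$$

Sums over pairs are over ordered pairs. "Minimizer" always means global minimizer.

## 3 Method

We first guess the optimal distances (Section 3.1), then set up the objects needed to prove the guess (Section 3.2).

### 3.1 Theoretical Motivation

Suppose each stratum maps to a point. By Jensen's inequality, $\sum_xp(x)\log V(x)$ is at least a constant plus $\kappa^{-1}\sum_{x\sim x'}p(x)p(x')s(x,x')$. Substituting this bound in (1) decouples the classes and changes the attraction $\beta$ to $\theta$.

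Now treat the distances as free variables and write $a_z=1/U(z)$. Stationarity in $s_{zw}$ reads

$$e^{-s_{zw}}\,\frac{a_z+a_w}2=\theta+A_{zw}.$$

The attraction on the right does not grow as a stratum becomes isolated. The repulsion on the left does, because its softmax normalizer shrinks.

This calculation is only a guide. The distances might not be realizable on a sphere. Jensen's inequality is also not tight for unequal strata, and a small error in the loss can move a rare stratum a long way. Our proof therefore constructs the exact optimum of (1).

### 3.2 Rarity Weights

Substituting the stationarity condition into $a_zU(z)=1$ gives equations for the weights alone.

**Lemma 1.** *Fix a class and $\eta\in(0,1)$. Let $W_{zw}=W_{wz}>0$ satisfy $\sum_{w\ne z}p_wW_{zw}\le(1-\eta)/2$ for all $z$. Then*

$$p_za_z+\sum_{w\ne z}2p_wW_{zw}\frac{a_z}{a_z+a_w}=1\qquad(z\in S_y)\tag{2}$$

*has a unique positive solution, with the following properties.*

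1. *$\eta\le p_za_z\le1$.*
2. *If $W'$ satisfies the same hypothesis and $|\log(W'_{zw}/W_{zw})|\le\delta$ for all $z\neq w$, then $|\log(a'_z/a_z)|\le\delta/\eta$.*
3. *If $W\equiv\theta<1/2$, then $p_z<p_w$ implies $a_z>a_w$.*

From now on, fix $\eta\in(0,1/2]$.

**Assumption 1.** $\theta+\phi\le(1-\eta)/2$.

The *rarity weights* $a^\circ_z$ are the solution of (2) with $W=\theta+A$. Our second assumption asks that the affinities be geometrically consistent.

**Assumption 2.** Each class has a positive semidefinite matrix $M$ with $M_{zw}=\log(1+A_{zw}/\theta)$ for $z\ne w$, and $M_{zz}\le\log(a^\circ_z/\theta)-\eta$.

Call $A$ *hierarchical* if $A_{zw}\ge\min\{A_{zz'},A_{z'w}\}$ for all distinct $z,z',w$ in a class. This describes a taxonomy of any depth in which closer relatives have larger affinity.

**Lemma 2.** *Both assumptions hold if $A$ is hierarchical and $2\theta+3\phi\le1-\eta$. In particular, they hold if $A=0$ and $2\theta\le1-\eta$.*

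## 4 Theoretical Analysis

We state the law (Section 4.1), a version for arbitrary augmentations (Section 4.2), its limits (Section 4.3) and its consequences (Section 4.4).

### 4.1 Geometry of Strata at the Optimum

Let $p_{\min}=\min_{z\in\mathcal Z}p_z$ and $H=\log\frac1{\theta p_{\min}}$. Implied constants depend only on $\eta$ unless marked otherwise.

**Theorem 1.** *There is a constant $C=C(\eta)$ with the following property. Suppose Assumptions 1 and 2 hold, $d\ge|\mathcal Z|$, $1/\tau\ge CH$, and*

$$K\ge CH\ \text{ if }A=0,\qquad K\ge C\sqrt m\,H\ \text{ otherwise}.$$

*Then there are affinely independent unit vectors $(f^\star_z)_{z\in\mathcal Z}$ and thresholds $\rho^\star_z$ satisfying*

$$s^\star_{zw}=\log\frac{a^\circ_z+a^\circ_w}{2}-\log(\theta+A_{zw})+O(H/K^2)\qquad(z\ne w\text{ in the same class}),\tag{3}$$

$$s^\star_{zw}=\frac K{\kappa\tau}+O(H/K)\qquad(z,w\text{ in different classes}),$$

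$$\rho^\star_z=1-\phi_z-p_z(a^\circ_z-\theta)+O(H/K^2),$$

*where $s^\star_{zw}=\|f^\star_z-f^\star_w\|^2/2\tau$, such that:*

1. *If $\rho_z\le\rho_z^\star$ for every $z$, then the encoder $f^\star$ that maps each stratum $z$ to $f^\star_z$ is the unique minimizer of $J$, up to an orthogonal map.*
2. *If $\rho_z>\rho^\star_z$ for some $z$, then no minimizer is constant on all strata.*

*When $A=0$, every $\rho^\star_z$ is positive. Hence the first case applies to the latent class model.*

The proof is in Appendix B.2, and equation (5) there gives the distances exactly. When $A=0$, there is no separate restriction on the number of strata, which may be exponential in $K$.

### 4.2 Arbitrary Augmentations

We now drop the strata model. For a nonempty $S\subsetneq\mathcal X_y$, let

$$\mu(S)=\sum_{x\in S}p(x),\qquad\phi(S)=\Pr(x^{aug}\notin S\mid x\in S).$$

Let $I_y$ be the mutual information between $x$ and $x^{aug}$ in class $y$.

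**Theorem 2.** *Let $\beta\le1/2$, $\tau\le1$, $K\ge(1+1/\tau)^2$ and $d\ge|\mathcal X|$. For every minimizer, every class $y$ and every nonempty $S\subsetneq\mathcal X_y$, independent samples $x,x'$ from class $y$ satisfy*

$$\mathbb E\,s(x,x')\le\frac{I_y}\beta+4,$$

$$\mathbb E\big[s(x,x')\mid x\in S,\ x'\notin S\big]\ \ge\ \frac{(1-2\beta)(1-\mu(S))-2\phi(S)-2\sqrt\tau}{\tau+1/\log(1/\mu(S))}.$$

The proof is in Appendix B.3. If $\beta+\phi(S)$ is bounded below $1/2$ and $\tau,\mu(S)$ are small, the second bound has order $\min\{\log(1/\mu(S)),1/\tau\}$. The first bound does not involve $S$. In the latent class model, $I_y$ is the entropy of the strata, which one very rare stratum barely changes.

### 4.3 Limits of the Law

Two strata per class already show where logarithmic growth must stop.

**Theorem 3.** *Let each class consist of two points with probabilities $1-p$ and $p\le1/2$. Let $x^{aug}=x$ and $d\ge2K$. For all $K\ge2$, $\tau>0$ and $\beta>0$, the value of $s$ between the two points at any minimizer satisfies*

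$$s\le\frac2\tau,\qquad s\le C_\beta K\log K,\qquad\text{and}\qquad s\le\frac1{2\theta(1-p)-1}\ \text{ if }2\theta(1-p)>1.$$

*Here $C_\beta$ depends only on $\beta$.*

The proof is in Appendix B.4. For this example, the main term of (3) is $H+O(1)$. So when $A=0$, the temperature condition in Theorem 1 is optimal up to a constant. For fixed $\alpha$, the condition on $K$ is optimal up to a factor of order $\log K$. The boundary $\theta=1/2$, which is $\alpha=(K-1)/(3K-1)$, is sharp.

### 4.4 Implications

Take $A=0$ and the first case of Theorem 1.

**Distance measures frequency.** Equation (3) and Lemma 1 give, within each class,

$$\|f^\star_z-f^\star_w\|^2=2\tau\left[\log\frac1{\theta\min\{p_z,p_w\}}+O(1)\right].\tag{4}$$

One example from each of two strata therefore determines the rarer frequency up to a constant factor. Moreover, the main term of (3) ranks all other strata of the class by rarity, as seen from any fixed stratum.

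**Rare strata transfer with large margins.** The mean classifier, with weight vectors $f^\star_z$, identifies the stratum of every point. Its margin on stratum $z$ is $\tau\min_{w\ne z}s^\star_{zw}\ge\tau[\log(1/\theta p_z)-O(1)]$. In particular, rare strata never merge.

**Common strata are harder to keep intact.** By (2), the main term of $\rho^\star_z$ is $2\theta\sum_{w\in S_y}p_wa^\circ_z/(a^\circ_z+a^\circ_w)$. This is smallest for the most common stratum. Common strata are closest to one another, yet they need the strongest augmentations.

**Large finite batches behave the same way.** DM's finite-batch population losses are uniformly Lipschitz in the Gram matrix, so after centering they converge uniformly. By compactness and uniqueness, the Gram matrices of their minimizers converge to that of $f^\star$.

## 5 Related Work and Discussion

On **the spread loss**, DM attributes the position of rare strata to their absence from subsamples of the data. Our results show that the effect is already present at the population optimum. Chen et al. (2022) exhibit configurations that beat both collapse and uniformity, for two or three classes. They also show that the loss is invariant under within-class permutations when augmentations of different points are disjoint. Overlapping augmentations are what make strata visible here. Lee et al. (2025) find the optimum of a supervised loss plus ordinary InfoNCE when all classes and instances have equal weight. Xue et al. (2023) study subclass collapse through the bias of gradient descent.

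On **imbalance**, Behnia & Thrampoulidis (2024), Nguyen et al. (2026) and Jeong et al. (2026) study unequal classes under losses that collapse each class. Their results include symmetry reductions, convex programs for the Gram matrix, non-optimality of the regular simplex, and conditions for minority classes to merge. We also use convexity in the Gram matrix. Maity et al. (2023) use a block model to show that rare groups can collapse onto similar common ones. Vock et al. (2026) show that weighted InfoNCE is optimized by log-weights when these are realizable. Our distinctness term is of that kind, but their formula has no rarity term.

Our **tools** have several sources. The large-batch limit follows Wang & Isola (2020), and the graph view of augmentations follows HaoChen et al. (2021). Equation (2) is a regularized form of the likelihood equations of Bradley & Terry (1952). Identity (8) expresses the classical infinite divisibility of the Cauchy matrix (Bhatia, 2006). We also use the standard algebra property of bounded Dirichlet functions (El-Fallah et al., 2014), and the spare-dimension perturbation from low-rank semidefinite programming (Journée et al., 2010).

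Our **limitations** are as follows. We study unconstrained encoders in high dimension and say nothing about training dynamics. The constant $C$ is not optimized, and Theorem 1 does not cover very few classes. We do not know whether its factor $\sqrt m$ is needed. We report no experiments.

## 6 Conclusion

With many classes and low temperature, the optimum of $L_{spread}$ recovers unlabeled strata and encodes their frequencies and affinities in its distances. Two open problems are the exact geometry when strata fragment, and the exact geometry when the dimension is smaller than the number of strata.

## References

Anonymous. The details matter: Preventing class collapse in supervised contrastive learning. Manuscript.

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.

T. Behnia, C. Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.

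R. Bhatia. Infinitely divisible matrices. *American Mathematical Monthly*, 2006.

R. Bradley, M. Terry. Rank analysis of incomplete block designs I. *Biometrika*, 1952.

M. Chen, D. Fu, A. Narayan, M. Zhang, Z. Song, K. Fatahalian, C. Ré. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. ICML, 2022.

O. El-Fallah, K. Kellay, J. Mashreghi, T. Ransford. *A Primer on the Dirichlet Space*. Cambridge University Press, 2014.

F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML, 2021.

J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

J. Jeong, J. Sohn, K. Lee. Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039, 2026.

M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 2010.

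P. Khosla et al. Supervised contrastive learning. NeurIPS, 2020.

C. Lee, J. Oh, K. Lee, J. Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. AISTATS, 2025.

S. Maity, M. Agarwal, M. Yurochkin, Y. Sun. An investigation of representation and allocation harms in contrastive learning. arXiv:2310.01583, 2023.

T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.

R. Vock, E. Duchesnay, B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.

T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, B. Mirzasoleiman. Which features are learnt by contrastive learning? ICML, 2023.

## A Glossary

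| Symbol | Meaning |
|---|---|
| $s$ | Squared distance divided by $2\tau$ |
| $\kappa,\ \beta,\ \theta$ | $K-1$, $\ \alpha/(1-\alpha)$, $\ \beta K/\kappa$ |
| $p_z,\ a^\circ_z$ | Within-class frequency and rarity weight |
| $A_{zw},\ \phi_z,\ \rho_z$ | Affinity, leaving probability, mixing eigenvalue |
| $U,\ V$ | Within-class and cross-class softmax normalizers |
| $H$ | $\log(1/\theta p_{\min})$ |

## B Proofs

### B.1 Proofs for Section 3.2

**Proof of Lemma 1.** In the variables $\pi_z=p_za_z$, equation (2) is a fixed-point equation for a continuous map that sends every positive vector into $[\eta,1]^{S_y}$. This gives item 1, and Brouwer's theorem gives existence.

For item 2, suppose $\lambda=\max_za'_z/a_z>1$ is attained at $z$. Then $a'_z/(a'_z+a'_w)\ge a_z/(a_z+a_w)$ for all $w$. Comparing the two equations at $z$ gives

$$1\ge\lambda\pi_z+e^{-\delta}(1-\pi_z)\ge1+(\lambda-1)\eta-\delta.$$

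Thus $\log\lambda\le\delta/\eta$. The reverse bound is symmetric, and $\delta=0$ gives uniqueness.

For item 3, write (2) as

$$p_z(a_z-\theta)=1-2\theta\sum_{w\in S_y}p_w\frac{a_z}{a_z+a_w}.$$

The right side is one positive decreasing function evaluated at $a_z$. Hence $a_z\le a_w$ implies $p_z\ge p_w$. ∎

**Proof of Lemma 2.** Assumption 1 is immediate. Put $M_{zz}=\max_{w\ne z}M_{zw}$, or $0$ if the class has one stratum. For each $r\ge0$, the relation $M_{zw}>r$ is symmetric and transitive. Its indicator matrix is a sum of all-ones blocks, so it is positive semidefinite. Integrating over $r$ gives $M\succeq0$.

Since $p_zA_{zw}\le\phi_w$, we have $p_z\theta e^{M_{zz}}\le\theta p_z+\phi\le1/2$. By (2),

$$p_za^\circ_z\ge1-2\theta(1-p_z)-2\phi\ge\eta+\theta p_z+\phi.$$

Hence $a^\circ_z/(\theta e^{M_{zz}})\ge1+2\eta\ge e^\eta$. ∎

### B.2 Proof of Theorem 1

Put $\varepsilon=H/K$ and $B=K/(\kappa\tau)$. Taking $C$ large makes $\varepsilon$ as small as needed. Since $H\ge\log2$, we have $1/K=O(\varepsilon)$.

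We construct candidate distances, realize them on the sphere, and then certify optimality.

#### Step 1: The candidate

Take parameters $u,q\in\mathbb R^{\mathcal Z}$ and $v\in\mathbb R$, with all entries bounded by a small number $r$. Set

$$t_z=1+q_z,\qquad c_z=p_zt_z,\qquad b_z=e^{B+v-u_z}.$$

For $z,w$ in the same class, including $z=w$, set

$$W_{zw}=A_{zw}+\beta+\frac\beta\kappa t_zt_w,\qquad E_{zw}=\log\frac{W_{zw}}{\theta+A_{zw}}=O(r/K).$$

Lemma 1 applies to $W$ with $\eta/2$ in place of $\eta$. Its solution $a$ is continuous in $q$, and $\log(a_z/a^\circ_z)=O(r/K)$. Define $s_{zz}=0$ and

$$s_{zw}=\begin{cases}\log\dfrac{a_z+a_w}{2W_{zw}}&z\ne w\text{ in the same class},\\[2ex]\log\dfrac{b_z+b_w}{2t_zt_w}&z,w\text{ in different classes}.\end{cases}\tag{5}$$

Within a class, $|s_{zw}|=O(H)$. The upper bound uses $a_z\le1/p_{\min}$. The lower bound uses $p_wa_w\ge\eta/2$ and $p_wW_{zw}\le1/2$.

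We will choose the parameters so that, for all $y$ and $z\in S_y$,

$$\frac{t_z}\kappa\sum_{w\notin S_y}\frac{2c_w}{1+e^{u_z-u_w}}=1,\tag{6}$$

$$\sum_{w\in\mathcal Z}c_ws_{zw}=\frac1\tau\sum_{w\in\mathcal Z}c_w.\tag{7}$$

Write $\bar q_y=\sum_{z\in S_y}p_zq_z$ and $\bar q=K^{-1}\sum_y\bar q_y$, and similarly for other vectors. Restrict to $\bar u=0$. We have the exact identity

$$\frac1\kappa\sum_{w\notin S_y}c_w=1+\bar q-\frac{\bar q_y-\bar q}\kappa.$$

Across classes, $s_{zw}=B+v-(u_z+u_w)/2-q_z-q_w+O(r^2)$. The right side of (7) is $\kappa B(1+\bar q)$. Expanding (6), and expanding (7) after division by $\kappa$, puts them in the form

$$q_z+\bar q-\frac{u_z}2=g_z,\qquad q_z+\bar q+\frac{u_z}2+\frac B\kappa(\bar q_y-\bar q)-v=g'_z.$$

The remainders $g,g'$ are continuous in the parameters and bounded by $C_0(\varepsilon+r^2)$, with $C_0=C_0(\eta)$. The terms containing $B$ were kept exactly, so this bound is uniform in $\tau$.

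The left sides define a linear map $\Phi$ between spaces of dimension $2|\mathcal Z|$. Suppose its output $(g,g')$ has sup norm at most $1$. Averaging gives $\bar q=\bar g/2$ and $v=\bar g-\bar g'$. Adding the two equations then gives

$$2(q_z-\bar q)+\frac B\kappa(\bar q_y-\bar q)=g_z+g'_z-\bar g-\bar g'.$$

Averaging over class $y$ shows $|(B/\kappa)(\bar q_y-\bar q)|\le4$. Thus $|q_z-\bar q|\le4$ and $|u_z|\le12$. So $\Phi$ is invertible, and its inverse has sup norm at most $12$.

Take $r=24C_0\varepsilon$. For small $\varepsilon$, the map $(u,q,v)\mapsto\Phi^{-1}(g,g')$ preserves the compact convex parameter set. Brouwer's theorem gives a solution of (6) and (7) with $u,q,v=O(\varepsilon)$. Fix this solution. Its distances (5) satisfy both distance estimates in the theorem.

#### Step 2: Realizing the distances

Let $G=\mathbf1\mathbf1^\top-\tau s$. It has unit diagonal, and $Gc=0$ by (7). We will show that

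$$-\xi^\top s\,\xi>0\qquad\text{whenever }\xi\ne0\text{ and }\mathbf1^\top\xi=0.$$

Since $\mathbf1^\top c>0$, this implies that $G\succeq0$ with kernel spanned by $c$. Then $G$ is the Gram matrix of affinely independent unit vectors $f^\star_z$ spanning $|\mathcal Z|-1$ dimensions.

For $a,a',L>0$, put $\zeta=(L-a)/(L+a)$ and $\zeta'=(L-a')/(L+a')$. Then

$$\log\frac{(L+a)(L+a')}{2L(a+a')}=-\log(1-\zeta\zeta')=\sum_{j\ge1}\frac{(\zeta\zeta')^j}j,\tag{8}$$

which is a positive semidefinite kernel.

Let $s^\times$ denote the second formula in (5), extended to all pairs including the diagonal. By (8) applied to $b$, we have $-\xi^\top s^\times\xi\ge0$ for zero-sum $\xi$. The matrix $s^\times-s$ is block diagonal by class. It therefore suffices to show that each block is positive definite.

Fix a class $y$. For the rest of this step, vectors and matrices are indexed by $S_y$. If $A=0$, take $M=0$. Let $L=4p_{\min}^{-3/2}$, and let $\zeta_z\in(0,1)$ and $k_{zw}$ be the points and kernel of (8) for the weights $a_z$. Define

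$$\ell_z=\log(1+a_z/L),\qquad D_z=\log(a_z/\theta)-M_{zz}-E_{zz}.$$

Since $|S_y|\le1/p_{\min}$, we have $\|\ell\|_2\le1/4$. Assumption 2 gives $\eta/2\le D_z\le H+1$. Checking diagonal and off-diagonal entries separately gives

$$-s=k+M+\operatorname{diag}(D)+E-\ell\mathbf1^\top-\mathbf1\ell^\top-\log\frac L{4\theta}\,\mathbf1\mathbf1^\top.\tag{9}$$

For arbitrary $\xi\in\mathbb R^{S_y}$, put $n=\mathbf1^\top\xi$ and

$$\|\xi\|_*^2=n^2+\xi^\top k\,\xi+\frac\eta4\|\xi\|_2^2.$$

We have $\log(L/4\theta)\le3H/2$, $B\ge CH$, and $2|n\,\ell^\top\xi|\le\frac\eta4\|\xi\|_2^2+\frac{n^2}{4\eta}$. For large $C$, equation (9) therefore gives

$$\xi^\top(s^\times-s)\xi\ge\|\xi\|_*^2+\xi^\top N\xi,\qquad N_{zw}=s^\times_{zw}-B+E_{zw}.$$

It remains to prove $|\xi^\top N\xi|\le\frac12\|\xi\|_*^2$.

**General affinities.** We have $N_{zw}=v-(u_z+u_w)/2-q_z-q_w+O(\varepsilon^2)$. Hence

$$|\xi^\top N\xi|\le O(\sqrt m\,\varepsilon)\,|n|\,\|\xi\|_2+O(m\varepsilon^2)\|\xi\|_2^2.$$

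This suffices, because $\sqrt m\,\varepsilon\le1/C$.

**Zero affinities.** To remove the dependence on $m$, we express $N$ as an analytic function of a vector whose powers are controlled by $\|\cdot\|_*$.

For complex $|\omega|\le1$, define

$$T(\omega)=\Big(\frac1\kappa\sum_{w\notin S_y}\frac{2c_w}{1+e^{\omega-u_w}}\Big)^{-1}=\frac{1+e^\omega}2+O(\varepsilon),$$

$$P(\omega)=\frac1\kappa\sum_{w\notin S_y}c_w\Big[\log T(\omega)-\log\frac{e^{-\omega}+e^{-u_w}}2\Big]+\frac1\kappa\sum_{w\in S_y}c_w\log\frac{\kappa+T(\omega)t_w}K.$$

All arguments of the logarithms have real part bounded away from zero and positive. Both functions are holomorphic near the closed unit disc. Since $(1+e^\omega)/(1+e^{-\omega})=e^\omega$, we have $P(\omega)=\omega+O(\varepsilon)$ uniformly. By Rouché's theorem, each value of modulus below $1/2$ is taken exactly once in the unit disc. So $P$ has a holomorphic inverse on these values.

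By (6), $t_z=T(u_z)$. Since $A=0$, we have $E_{zw}=\log[(\kappa+t_zt_w)/K]$. Substituting (5) and (9) into (7) shows that $P(u_z)+\vartheta_z$ has the same value $\gamma$ for all $z\in S_y$, where

$$\vartheta_z=F(\zeta_z)+h_z,\qquad F(\zeta)=-\frac1\kappa\sum_{w\in S_y}c_w\log(1-\zeta\zeta_w),\qquad h_z=\frac{D_zc_z-\ell_z\sum_{w\in S_y}c_w}\kappa.$$

We have $\sum_{w\in S_y}c_w\le2$ and $1-\zeta_w\ge\eta/(2L)$. It follows that $\sup_{|\zeta|<1}|F|$, $\|h\|_2$ and $\gamma$ are all $O(\varepsilon)$.

Put $\omega=P^{-1}(\gamma-\vartheta)$ and $\omega'=P^{-1}(\gamma-\vartheta')$, and define

$$\mathcal N(\vartheta,\vartheta')=v+\log\frac{e^{-\omega}+e^{-\omega'}}2-\log T(\omega)-\log T(\omega')+\log\frac{\kappa+T(\omega)T(\omega')}K.$$

Then $N_{zw}=\mathcal N(\vartheta_z,\vartheta_w)$. The function $\mathcal N$ is holomorphic and $O(1)$ on $|\vartheta|,|\vartheta'|\le1/4$. Its Taylor coefficients thus satisfy $\mathcal N_{ij}=O(4^{i+j})$. Also $\mathcal N_{00}=O(\varepsilon)$.

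To bound the powers of $\vartheta$, we use the Dirichlet integral. For $\psi(\zeta)=\sum_{j\ge1}\psi_j\zeta^j$, let

$$\mathcal D(\psi)=\sum_{j\ge1}j|\psi_j|^2=\frac1\pi\int_{|\zeta|<1}|\psi'|^2.$$

Cauchy–Schwarz and (8) give $|\sum_z\xi_z\psi(\zeta_z)|^2\le\mathcal D(\psi)\,\xi^\top k\,\xi$. The series formula gives

$$\mathcal D(F)=\kappa^{-2}c^\top kc=O(H/K^2)=O(\varepsilon^2).$$

The integral formula gives $\mathcal D(F^j)\le j^2(\sup|F|)^{2j-2}\mathcal D(F)$. Also

$$|\vartheta_z^j-F(\zeta_z)^j|\le j\big(\sup|F|+\|h\|_2\big)^{j-1}|h_z|.$$

Together these yield a constant $C_1=C_1(\eta)$ with

$$\Big|\sum_z\xi_z\vartheta_z^j\Big|\le(C_1\varepsilon)^j\|\xi\|_*\qquad(j\ge0).$$

Summing the Taylor series of $\mathcal N$,

$$|\xi^\top N\xi|\le O\Big(\varepsilon+\sum_{i+j\ge1}(4C_1\varepsilon)^{i+j}\Big)\|\xi\|_*^2=O(\varepsilon)\|\xi\|_*^2.$$

This completes Step 2.

#### Step 3: Optimality among all encoders

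For any encoder, define

$$Q(x,x')=p(x)p(x')e^{-s(x,x')}\cdot\begin{cases}1/U(x)&x\sim x',\\ \beta/(\kappa V(x))&x\not\sim x'.\end{cases}$$

The symmetric gradient of $J$ with respect to $\sigma$ is

$$\Gamma(x,x')=\tfrac12\big[Q(x,x')+Q(x',x)\big]-\mathbf 1_{x\sim x'}\big[R(x,x')+\beta p(x)p(x')\big].\tag{10}$$

Evaluate it at $f^\star$. Equations (2) and (6) say that $U=1/a_z$ and $V=1/b_z$ on $z$. By (5), whenever $x\in z$, $x'\in w$ and $z\ne w$,

$$\Gamma(x,x')=\frac\beta\kappa\,\hat c(x)\hat c(x'),\qquad\hat c(x)=p(x)t_z.$$

This holds both within and across classes. Define

$$\rho^\star_z=1-\phi_z-p_z(a_z-W_{zz}).$$

Step 1 gives the stated estimate for $\rho^\star_z$. If $A=0$, then $\rho^\star_z>0$ because $p_za_z\le1$.

Let $Z$ be $\Gamma$ with $\rho^\star_zp(x)$ added to the diagonal entry at each $x\in z$. Then

$$Z=\frac\beta\kappa\,\hat c\hat c^\top+\bigoplus_zZ_z,\qquad Z_z=\big[(a_z-W_{zz})pp^\top-R+\rho^\star_z\operatorname{diag}(p)\big]_{z\times z}.$$

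The row sums of $R$ inside $z$ are $(1-\phi_z)p(x)$, so $Z_z\mathbf1=0$. Together with $Gc=0$, this gives $Z\sigma^\star=0$, where $\sigma^\star$ is the similarity matrix of $f^\star$.

For $g$ normalized as in the definition of $\rho_z$, we have $g^\top Z_zg=\rho^\star_z-g^\top Rg$. Hence $Z_z\succeq0$ exactly when $\rho_z\le\rho^\star_z$.

Now let $f$ be any encoder and put $\Delta=\sigma-\sigma^\star$. Its diagonal is zero, so $\langle\Gamma,\Delta\rangle=\langle Z,\Delta\rangle=\langle Z,\sigma\rangle$. The first-order remainder of log-sum-exp is a Kullback–Leibler divergence. Therefore

$$J(f)-J(f^\star)=\langle Z,\sigma\rangle+\sum_xp(x)\big[\mathrm{KL}^+_x+\beta\,\mathrm{KL}^-_x\big].\tag{11}$$

Here $\mathrm{KL}^+_x$ is the divergence from the within-class softmax distribution at $x$ under $f^\star$ to that under $f$. The term $\mathrm{KL}^-_x$ is its cross-class counterpart.

**First case.** Here $Z\succeq0$, so every term in (11) is nonnegative and $f^\star$ is a minimizer.

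If $f$ is also a minimizer, all these terms vanish. Within a class, each row of $\Delta$ is constant and has a zero diagonal entry, so it vanishes. Across classes, each row is constant, and symmetry forces a single constant $\delta$. Since $Z$ is positive across classes, $\langle Z,\Delta\rangle=0$ forces $\delta=0$. So $f$ and $f^\star$ have the same Gram matrix.

**Second case.** If $f$ is constant on strata, the blocks $Z_z$ contribute nothing to (11). Thus $J(f)\ge J(f^\star)$, and it suffices to improve on $f^\star$.

Let $g$ attain $\rho_z>\rho^\star_z$, extended by zero outside $z$. Let $e_0$ be a unit vector orthogonal to the image of $f^\star$, which exists because $d\ge|\mathcal Z|$. Set

$$f_\delta(x)=\sqrt{1-\delta g(x)^2}\,f^\star(x)+\sqrt\delta\,g(x)\,e_0.$$

Using $Z\sigma^\star=0$ and $\hat c^\top g=0$ in (11), we obtain

$$J(f_\delta)-J(f^\star)=\frac\delta\tau(\rho^\star_z-\rho_z)+o(\delta).$$

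This is negative for small $\delta>0$. ∎

### B.3 Proof of Theorem 2

Since $d\ge|\mathcal X|$, every positive semidefinite matrix with unit diagonal is a feasible Gram matrix. Let $G=\tau\sigma$ be optimal. Write $\tilde U=e^{1/\tau}U$ and $\tilde V=e^{1/\tau}V$, and let $\bar f_y$ be the mean embedding of class $y$.

**A lower bound on $\tilde V$.** Setting all cross-class entries of $G$ to zero is feasible, preserves the within-class terms, and makes $\tilde V=1$. So $\sum_xp(x)\log\tilde V(x)\le0$. For $x\in\mathcal X_y$, Jensen's inequality gives

$$\log\tilde V(x)\ge\frac1{\kappa\tau}f(x)^\top\sum_{y'\ne y}\bar f_{y'}.$$

Summing with weights $p(x)$ yields $\|\sum_y\bar f_y\|^2\le\sum_y\|\bar f_y\|^2\le K$. Substituting back,

$$\log\tilde V(x)\ge-\frac{\sqrt K+1}{\kappa\tau}\ge-1\qquad\text{for all }x.\tag{12}$$

**Typical distances.** Replace all of class $y$ by one vector orthogonal to the other embeddings. The within-class terms of (1) for this class become zero. Before the change they were at least $\beta\,\mathbb Es-I_y$, by the Gibbs variational inequality applied to each conditional law of $x^{aug}$.

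By (12), $\log V$ increases by at most $1$ on class $y$, and by at most $e/\kappa$ on each other class. Optimality gives $\beta\,\mathbb Es\le I_y+\beta(1+e)$, which proves the first bound.

**An inverse moment of $\tilde U$.** For $t>1$, let $T=\{x\in\mathcal X_y:\tilde U(x)<1/t\}$, and suppose it is nonempty. Jensen's inequality gives $f(x)^\top\bar f_y<-\tau\log t$ on $T$. So the mean embedding of $T$ has norm at least $\tau\log t$. Applying Jensen's inequality on $T\times T$,

$$\frac{\mu(T)}t\ge\sum_{x\in T}p(x)\tilde U(x)\ge\mu(T)^2e^{\tau\log^2t}.$$

Integrating this tail bound gives

$$\sum_{x\in\mathcal X_y}\frac{p(x)}{\tilde U(x)}\le1+\int_1^\infty e^{-\tau\log^2t}\,\frac{dt}t\le1+\tau^{-1/2}.\tag{13}$$

**Distances from $S$.** Write $\mu=\mu(S)$ and $\lambda=\log(1/\mu)$. Call an ordered pair in $\mathcal X^2$ *split* if exactly one of its points lies in $S$. Multiplying the split entries of $G$ by $1-\delta$ is feasible for $\delta\in[0,1]$. The derivative of $J$ at $\delta=0$ is nonnegative. By (10) and $G\le1$,

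$$\sum_{\text{split}}Q(x,x')G(x,x')\le2\mu\,\phi(S)+2\beta\mu(1-\mu).\tag{14}$$

We bound the left side from below, using $Ge^{G/\tau}\ge-\tau/e$ for the first two kinds of pair.

- By (12), split pairs from different classes contribute at least $-2\beta\mu\tau$.
- By (13), pairs with $x\in\mathcal X_y\setminus S$ and $x'\in S$ contribute at least $-\mu(\tau+\sqrt\tau)/e$.

The remaining pairs have $x\in S$ and $x'\in\mathcal X_y\setminus S$. Fix $x$. Let $\bar s(x)$ be the conditional mean of $s(x,x')$ over these $x'$, and let $\nu(x)$ be their share of $U(x)$.

Points of $S$ contribute at most $\mu$ to $U(x)$. By Jensen's inequality, the others contribute at least $(1-\mu)e^{-\bar s(x)}$. Hence

$$1-\nu(x)\le\min\{1,\mu e^{\bar s(x)}\}\le\mu+\bar s(x)/\lambda,$$

where the last step uses convexity on $[0,\lambda]$. Reweighting by $e^{-s}$ cannot increase the mean of $s$. So the pairs starting at $x$ contribute at least

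$$p(x)\,\nu(x)\big(1-\tau\bar s(x)\big)\ge p(x)\big[1-\mu-(\tau+1/\lambda)\bar s(x)\big].$$

Insert the three bounds in (14) and divide by $\mu$. Since $2\beta\tau+(\tau+\sqrt\tau)/e\le2\sqrt\tau$, the second claim follows. ∎

### B.4 Proof of Theorem 3

The bound $s\le2/\tau$ holds for any two unit vectors.

The loss is convex in the Gram matrix and strictly convex in each within-class distance. So all minimizers share these distances. Averaging over permutations of the classes gives a symmetric minimizer, which we now study.

Put $(p_1,p_2)=(1-p,p)$ and $\lambda=\log(1/p)$. Write the inner product between point $i$ of one class and point $j$ of another as $-1/\kappa+\tau\chi_{ij}$. Testing the Gram matrix on vectors that repeat across classes gives

$$\begin{pmatrix}\chi_{11}&\chi_{12}-s/\kappa\\ \chi_{12}-s/\kappa&\chi_{22}\end{pmatrix}\succeq0.\tag{15}$$

Let $\mathcal E=\sum_ip_i\log\sum_jp_je^{\chi_{ij}}$. Compare with class collapse onto a regular simplex, where $s=0$ and $\chi=0$. Since $U_1\ge1-p$ and $U_2\ge\max\{p,e^{-s}\}$, optimality gives

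$$2\beta p(1-p)s+\beta\mathcal E\le p\big(1+\min\{s,\lambda\}\big).\tag{16}$$

Jensen's inequality and (15) give $\mathcal E\ge2p(1-p)s/\kappa$. Thus

$$2\theta(1-p)s\le1+\min\{s,\lambda\}.$$

This proves the third bound. It also gives $s\le(1+\lambda)/\beta$. For the second bound, we may therefore assume that $p$ is smaller than a constant depending only on $\beta$.

By (16), $\mathcal E=O_\beta(p\lambda)$. Also $\mathcal E\ge\sum_ip_i(\chi_{ii}+\log p_i)$, and $\chi_{ii}\ge0$. Hence $\chi_{11}=O_\beta(p\lambda)$ and $\chi_{22}=O_\beta(\lambda)$. For small $p$ their product is at most $1$, so (15) gives $\chi_{12}\ge s/\kappa-1$.

Put $Y=e^{s/\kappa-1}-1$. If $Y\le0$, then $s\le\kappa$ and we are done. Otherwise, $\mathcal E\ge(1-p)\log(1+pY)-p$. For small $p$ this gives

$$\log(1+pY)\le2(\mathcal E+p)\le1,$$

so $pY\le4(\mathcal E+p)$. Applying (16) again yields $Y\le4+4(1+s)/\beta$. Thus $e^{s/\kappa}=O_\beta\big(\kappa(1+s/\kappa)\big)$, which implies $s=O_\beta(K\log K)$. ∎
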